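# THE SHARP TRADE-OFF BETWEEN LINE SEARCH ACCURACY AND ACCELERATION FOR WYL-TYPE CONJUGATE GRADIENT METHODS ON CONVEX QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constants, the worst-case convergence curve of the WYL, MHS, MLS and DHS conjugate gradient methods on strictly convex quadratics of unrestricted dimension. Let $\kappa$ be a sufficiently large bound on the condition number, let $\sigma\in(0,1/5]$ be the strong Wolfe curvature parameter, and let the DHS restart threshold be too small to cause a restart. The worst relative objective error after $k$ steps then lies between $C^{-1}e^{-C\Psi}$ and $Ce^{-\Psi/C}$, where $\Psi=k/\kappa+\min\{k,\log(1/\sigma)\}/\sqrt\kappa$. For a small target accuracy $\varepsilon$, the iteration count therefore changes from order $\sqrt\kappa\log(1/\varepsilon)$ to order $\kappa\log(1/\varepsilon)$ at $\sigma=\varepsilon^{\Theta(\sqrt\kappa)}$. The lower bound needs only one inexact line search.

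**Keywords:** conjugate gradient method; WYL formula; strong Wolfe line search; worst-case complexity; lower bound

**2010 MR Subject Classification:** 90C30; 65K10; 65F10

## 1 Introduction

We are concerned with the problem
$$\min f(x),\tag{1.1}$$
where $f$ is a smooth function on a Euclidean space. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method takes the steps
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$
The accuracy of the steplength is controlled by the strong Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\rho\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{1.3}$$
with $0<\rho<\sigma<1$.

The Hestenes–Stiefel (HS) and Polak–Ribière–Polyak (PRP) parameters have the numerator $g_k^Ty_{k-1}$. Wei, Yao and Liu [1] made it nonnegative by rescaling $g_{k-1}$ to the length of $g_k$. The MHS and MLS methods of [2] use the same device. Their convergence proofs restrict $\sigma$. Dong, He, Kong and Li [3] removed the restriction with the DHS method, for which they proved sufficient descent, $\|d_k\|=O(\|g_k\|)$ and $\|g_k\|\to0$.

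On a quadratic with condition number $\kappa$, the estimates of [3] give $O(\kappa\log(1/\varepsilon))$ iterations for fixed parameters, as for steepest descent. With exact searches and no restart, all four methods reduce to linear CG and need $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. We study what happens between these two cases.

The closest earlier work concerns the classical formulas. Crowder and Wolfe [4] and Powell [5] showed that a wrong starting direction can replace finite termination by linear convergence. Greenbaum [6] and Musco, Musco and Sidford [7] showed that the CG and Lanczos recurrences essentially keep their $\sqrt\kappa$ bounds under polynomially small rounding errors. Greenbaum, Liu and Chen [8] compared algebraically equivalent CG variants in finite precision. For general smooth strongly convex functions, Das Gupta et al. [9] obtained worst-case bounds for the PRP and Fletcher–Reeves methods with exact searches.

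We prove matching upper and lower bounds for the WYL-type methods on quadratics, jointly in $k$, $\kappa$ and $\sigma$. They hold for large $\kappa$, for $\sigma\le1/5$, and when the DHS restart is inactive. In the worst case, acceleration lasts for order $\log(1/\sigma)$ iterations, and the steepest descent rate holds afterwards. Keeping the accelerated complexity thus requires order $\sqrt\kappa\log(1/\varepsilon)$ correct digits in the steplength, and this many suffice.

Section 2 describes the methods and states the main theorem. Section 3 proves the upper bound. Section 4 constructs the examples that attain it.

## 2 The WYL-Type Methods and Their Properties

Put $\overline{y}_{k-1}=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}$. The methods of [1, 2] use (1.2) with
$$\beta_k^{WYL}=\frac{g_k^T\overline y_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{MHS}=\frac{g_k^T\overline y_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{MLS}=-\frac{g_k^T\overline y_{k-1}}{d_{k-1}^Tg_{k-1}}.\tag{2.1}$$
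The DHS method [3] has parameters $\lambda>1$ and $\varepsilon_1>0$. It restarts with $d_k=-g_k$ if $d_{k-1}^Ty_{k-1}\le\varepsilon_1\|d_{k-1}\|\|y_{k-1}\|$. Otherwise it takes
$$d_k=-g_k+\frac{(g_k^T\overline y_{k-1})\,d_{k-1}+(g_k^Td_{k-1})\frac{\|g_k\|}{\|g_{k-1}\|}\,g_{k-1}}{\max\{d_{k-1}^Ty_{k-1},\ \lambda|d_{k-1}^Tg_k|\}}.\tag{2.2}$$

Since [3] shows that DHS converges for every $\sigma$, the next question is quantitative:

*How accurate must the line search be for these methods to improve on the steepest descent rate, and for how long does the improvement last?*

**Assumption 2.1** The objective is $f(x)=\frac12x^TAx$, where $A$ is symmetric positive definite with condition number at most $\kappa$. The steps satisfy (1.3) with $0<\rho<\sigma\le1/5$. For DHS, $\varepsilon_1<2\sqrt\kappa/(\kappa+1)$.

The Kantorovich inequality $d^TAd\ge\frac{2\sqrt\kappa}{\kappa+1}\|d\|\|Ad\|$ shows that DHS never restarts under this assumption. Along a descent direction, (1.3) is equivalent to
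$$\alpha_k=-(1+\delta_k)\frac{g_k^Td_k}{d_k^TAd_k},\qquad|\delta_k|\le\sigma.\tag{2.3}$$
Step $k$ is *exact* if $\delta_k=0$. A run that reaches the minimizer stays there.

Fix one of the four methods. Let $E(k,\kappa,\sigma)$ be the supremum of $f(x_{k+1})/f(x_1)$ over all dimensions, matrices, starting points and steplengths allowed by Assumption 2.1. Constants denoted by $C$ may change from line to line. They are absolute, except that for DHS they may depend on $\lambda$.

**Theorem 2.1** There are constants $\kappa_0$ and $C$ such that, for all $\kappa\ge\kappa_0$, $0<\sigma\le1/5$ and $k\ge1$,
$$C^{-1}e^{-C\Psi}\le E(k,\kappa,\sigma)\le Ce^{-\Psi/C},\qquad\Psi=\frac k\kappa+\frac{\min\{k,\log(1/\sigma)\}}{\sqrt\kappa}.\tag{2.4}$$

**Corollary 2.1** There are constants $C$ and $\varepsilon_0>0$ with the following property. Under Assumption 2.1, for $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$, the worst-case number of iterations needed to reach $f(x_k)\le\varepsilon f(x_1)$ is
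$$\Theta(\sqrt\kappa\log(1/\varepsilon))\ \text{ if }\sigma\le\varepsilon^{C\sqrt\kappa},\qquad\quad\Theta(\kappa\log(1/\varepsilon))\ \text{ if }\sigma\ge\varepsilon^{\sqrt\kappa/C}.$$

The corollary follows from (2.4), by which $E$ reaches $\varepsilon$ when $\Psi$ is of order $\log(1/\varepsilon)$.

We use the notation
$$N_k=\|g_k\|^2,\quad F_k=2f(x_k),\quad r_k=\frac{\|g_k\|}{\|g_{k-1}\|},\quad c_k=\frac{g_k^Tg_{k-1}}{\|g_k\|\|g_{k-1}\|}.$$
Then $g_k^T\overline y_{k-1}=(1-c_k)N_k$, and (2.3) gives
$$F_k-F_{k+1}=(1-\delta_k^2)\frac{(g_k^Td_k)^2}{d_k^TAd_k}=\frac{1-\delta_k}{1+\delta_k}\,\alpha_k^2\,d_k^TAd_k.\tag{2.5}$$

The first lemma is the sufficient descent property of [2, 3], in the form that we need.

**Lemma 2.1** Under Assumption 2.1, $\varrho_k=-g_k^Td_k/N_k$ lies in $[1/3,5/3]$ whenever $g_k\ne0$.

**Proof** We have $\varrho_1=1$, $g_{k+1}^Td_k=\delta_k\varrho_kN_k$ and $d_k^Ty_k=(1+\delta_k)\varrho_kN_k$. Hence $|\varrho_{k+1}-1|$ is at most $2\sigma\varrho_k$ for WYL, $2\sigma/(1-\sigma)$ for MHS, $2\sigma$ for MLS, and $\sigma/(1-\sigma)$ for DHS. By induction, each bound is at most $2/3$. ∎

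The second lemma describes how a loss of conjugacy propagates. Put
$$p_k=d_k/N_k,\qquad t_k=\alpha_kN_k,\qquad I_k=g_k^Tg_{k-1}/t_{k-1}.$$

**Lemma 2.2** Suppose that $f$ is quadratic, $g_{k-1}^Tp_{k-1}=-1$, $g_k\neq0$, and steps $k-1$ and $k$ are exact with no restart. Then all four methods satisfy $g_k^Tp_k=-1$, $g_{k+1}^Tp_k=0$, and
$$p_k=-\frac{g_k}{N_k}+(1-c_k)p_{k-1},\qquad g_{k+1}=g_k+t_kAp_k,\qquad t_k=\frac1{p_k^TAp_k},\tag{2.6}$$
$$I_{k+1}=(1-c_k)N_k\,p_k^TAp_{k-1}=(1-c_k)(1-r_k)I_k.\tag{2.7}$$

**Proof** Since $g_k^Td_{k-1}=0$, all four directions have the form (1.2) with $\beta_k=(1-c_k)r_k^2$. This gives every claim except (2.7). Multiplying the recursion for $p_k$ by $g_{k+1}$ gives
$$g_{k+1}^Tg_k=(1-c_k)N_k\,g_{k+1}^Tp_{k-1}=(1-c_k)N_kt_k\,p_k^TAp_{k-1}.$$
Moreover,
$$t_{k-1}p_k^TAp_{k-1}=p_k^T(g_k-g_{k-1})=\frac{g_k^Tg_{k-1}}{N_k}-c_k=(1-r_k)\frac{g_k^Tg_{k-1}}{N_k}.$$
These two identities prove (2.7). ∎

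In the same situation HS and PRP give $p_k^TAp_{k-1}=0$, and so $I_{k+1}=0$. The factor $1-r_k$ comes from the WYL rescaling.

## 3 Convergence Analysis

In this section we scale $A$ so that its spectrum lies in $[1/\kappa,1]$. Then $F_k/\kappa\le N_k\le F_k$.

**Theorem 3.1** Suppose that Assumption 2.1 holds. Then $F_{k+1}\le e^{-k/(C\kappa)}F_1$.

**Proof** We may assume $g_{k+1}\neq0$. Put $R_i=\|d_i\|/\|g_i\|\ge1/3$ and $\pi_i=(F_i-F_{i+1})/N_i$. Lemma 2.1 and (2.5) give
$$R_i^{-2}\le C\pi_i,\qquad\|y_i\|^2/N_i\le C\pi_i.$$
As in [3], $\|\overline y_i\|\le2\|y_i\|$. The denominators used to form $d_{i+1}$ have modulus at least $4N_i/15$. Thus
$$R_{i+1}\le2+CR_i\|y_i\|/\|g_i\|,$$
and so $(R_{i+1}/R_i)^2\le C\pi_i$. Since $R_1=1$, the arithmetic–geometric mean inequality yields
$$C\sum_{i\le k}\pi_i\ge kR_{k+1}^{2/k}\ge k/9.$$
The result follows from $F_{i+1}\le(1-\pi_i/\kappa)F_i$. ∎

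**Theorem 3.2** Suppose that Assumption 2.1 holds. There is a constant $C$ such that, for every integer $b\ge1$,
$$\min\{k,\log(1/\sigma)\}\ge Cb\sqrt\kappa\quad\Longrightarrow\quad F_{k+1}\le2^{1-b}F_1.$$

**Proof** Mark by $\circ$ the quantities of linear CG started at $x_1$. Let $K$ be the last index with $F_K^\circ>2^{-b}F_1$. We use the standard facts that the $g_i^\circ$ are orthogonal, that $1\le\alpha_i^\circ\le\kappa$, and that $x_i^\circ$ minimizes $f$ on the affine hull of $x_1^\circ,\dots,x_i^\circ$.

We first bound the exact steplengths. Put $S_i=\sum_{l\le i}1/N_l^\circ$. The average of $x_1^\circ,\dots,x_i^\circ$ with weights $1/(S_iN_l^\circ)$ has squared gradient norm $1/S_i$. Hence $F_i^\circ\le\kappa/S_i$.

Divide $1,\dots,K$ into $b$ groups according to the conditions $2^{-l}F_1<F_i^\circ\le2^{1-l}F_1$. Within group $l$,
$$\sum(F_i^\circ-F_{i+1}^\circ)\le2^{1-l}F_1,\qquad\sum1/N_i^\circ\le2^l\kappa/F_1.$$
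Since $\alpha_i^\circ=(F_i^\circ-F_{i+1}^\circ)/N_i^\circ$, the Cauchy inequality gives
$$K\le\sum_{i\le K}\sqrt{\alpha_i^\circ}\le b\sqrt{2\kappa}.\tag{3.1}$$

For $i<K$ put $\Gamma_i=2(\alpha_i^\circ)^2/r_{i+1}^\circ$. We have $(r_{i+1}^\circ)^2\le\|y_i^\circ\|^2/N_i^\circ\le\alpha_i^\circ$, so $\Gamma_i\ge2\max\{\alpha_i^\circ,1/r_{i+1}^\circ\}$. From (3.1) and $N_K^\circ\ge2^{-b}N_1/\kappa$ we get
$$\prod_{i<K}\Gamma_i\le2^K\exp\Big(4\sum_{i<K}\sqrt{\alpha_i^\circ}\Big)\sqrt{2^b\kappa}\le e^{Cb\sqrt\kappa}.\tag{3.2}$$

Next we compare the two runs through the normalized state
$$Z_i=\left(\frac{g_i}{\|g_i^\circ\|},\ \frac{Ad_i}{\|g_i^\circ\|},\ \frac{g_i^Td_i}{N_i^\circ},\ \frac{d_i^TAd_i}{N_i^\circ}\right).$$
Each entry of $Z_i^\circ$ has norm at most one. The pair $(Z_i,\delta_i)$ determines $\alpha_i$, $g_{i+1}$, $g_{i+1}^Td_i$ and $d_i^Ty_i$. Also $d_{i+1}=z+\beta d_i$ with $z\in\operatorname{span}\{g_i,g_{i+1}\}$, so
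$$d_{i+1}^TAd_{i+1}=z^TAz+2\beta z^TAd_i+\beta^2d_i^TAd_i.$$
Thus $Z_{i+1}$ is obtained from $(Z_i,\delta_i)$ by a fixed number of arithmetic operations, inner products, norms, maxima and multiplications by $A$. At $(Z_i^\circ,0)$ every divisor has modulus $1$, $1/\alpha_i^\circ$ or $r_{i+1}^\circ$, which is at least $2/\Gamma_i$.

This map therefore has Lipschitz constant at most $\Gamma_i^C$ on the ball of radius $\Gamma_i^{-C}$ about $(Z_i^\circ,0)$, whatever the dimension. We have $Z_1=Z_1^\circ$. If $\log(1/\sigma)$ is a large enough multiple of $b\sqrt\kappa$, induction and (3.2) give
$$\|Z_i-Z_i^\circ\|\le\sigma e^{Cb\sqrt\kappa}\qquad(i\le K).$$
Enlarge that multiple if necessary. By (2.5) and $\alpha_i^\circ\le\kappa$, each decrease $F_i-F_{i+1}$ with $i\le K$ then equals $F_i^\circ-F_{i+1}^\circ$ up to a relative error of $2^{-b}$. Hence
$$F_{K+1}\le F_{K+1}^\circ+2^{-b}F_1\le2^{1-b}F_1.$$
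Now use (3.1) and the monotonicity of $F_k$. ∎

Taking the largest admissible $b$, or using monotonicity if there is none, gives
$$F_{k+1}\le4\exp\left(-\frac{\min\{k,\log(1/\sigma)\}}{C\sqrt\kappa}\right)F_1.$$
The geometric mean of this bound and Theorem 3.1 is the upper bound in (2.4).

## 4 Worst-Case Examples

**Theorem 4.1** There are constants $\kappa_0$ and $C$ with the following property. Let $\kappa\ge\kappa_0$ and $0<\sigma\le1/5$, and fix one of the four methods. For DHS, assume that $\varepsilon_1<2\sqrt\kappa/(\kappa+1)$ or that $\varepsilon_1\le1/(C\log(1/\sigma))$. Then there are a quadratic with condition number at most $\kappa$, in dimension at most $C(\sqrt\kappa+\log(1/\sigma))$, and a run with $|\delta_1|\le\sigma$ and $\delta_k=0$ for $k\ge2$, such that
$$f(x_{k+1})\ge C^{-1}\sigma^{C/\sqrt\kappa}\,e^{-Ck/\kappa}f(x_1)\qquad\text{for all }k\ge0.\tag{4.1}$$

The run has three phases. First, the gradient norm oscillates and (2.7) amplifies the initial error. Second, a component along a large eigenvalue, negligible until then, becomes dominant. Third, the method enters a cycle of short steps in which it forgets its earlier directions. A degree argument selects two parameters for which this cycle never ends.

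We ignore the DHS restart test until Section 4.5, where we check that it never applies.

### 4.1 The test problem

Let $j$ be a large integer, let $s\ge j$ be real, and let $m\ge5$ be odd. Let $n$ be the least odd integer exceeding $m+2j+5+s$. Put $\theta=1-1/s$.

Let $T$ be the tridiagonal matrix of order $n$ with off-diagonal entries $-1$ and diagonal entries $\theta+1/\theta$, except that $T_{11}=T_{nn}=1/\theta$. Let $D$ be diagonal, with $D_i=1$ for odd $i$ and $D_i=4$ for even $i$. Define
$$A_0=DTD,\qquad A=\operatorname{diag}(A_0,M),$$
where the large number $M$ is specified below. The matrix $T$ is a version of the classical worst-case chain [10]. The scaling $D$ makes the gradient norms oscillate.

Direct multiplication gives $(T^{-1})_{il}=\theta^{|i-l|+1}/(1-\theta^2)$. Its row sums are at most $s^2$, so $\lambda_{\min}(A_0)\ge s^{-2}$.

At $\theta=1$ we have $0\le z^TA_0z=\sum_i(D_iz_i-D_{i+1}z_{i+1})^2\le34\|z\|^2$. In that case $A_0$ also has no eigenvalue $\mu\in(2,32)$, because shifting by such a $\mu$ makes its odd-index block negative definite and its even-index block positive definite. Hence, for $\theta=1-1/s$,
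$$\text{the spectrum of }A_0\text{ lies within }O(1/s)\text{ of }[0,2]\cup[32,34].\tag{4.2}$$
In particular $\|A_0\|\le36$.

From now on, $\circ$ refers to linear CG for $A_0$ with $g_1^\circ=\theta^{1-m}e_1$. Every run of the form (1.2) satisfies
$$Ag_k=-\frac{g_{k+1}}{\alpha_k}+a_kg_k-\frac{\beta_k}{\alpha_{k-1}}g_{k-1},\qquad a_k=\frac1{\alpha_k}+\frac{\beta_k}{\alpha_{k-1}},\tag{4.3}$$
where the terms containing $\beta_1$ are absent. Substitution shows that, for $k<n$,
$$g_k^\circ=\gamma_k^\circ e_k,\quad\gamma_k^\circ=\theta^{k-m}D_k,\quad\alpha_k^\circ=\frac\theta{D_k^2},\quad t_k^\circ=\theta^{2(k-m)+1},\quad F_k^\circ=\frac{t_k^\circ}{1-\theta^2}.\tag{4.4}$$
Thus $r_k^\circ$ alternates between $4\theta$ and $\theta/4$. Two consecutive factors $1-r_k^\circ$ have product $-G$, where
$$G=(4\theta-1)(1-\theta/4)\in[2,9/4].$$

Put $H_*=2^{(j-1)/2}$ and $Q_l=\prod_{i=1}^l(2^i-1)$, with $Q_0=1$. For parameters $(X,Y)$ in the square $\mathcal B=[-1,1]^2$, define
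$$\zeta=2^{X+(13-2j)/4},\qquad\sqrt M=\frac{8\cdot4^YH_*Q_{2j}}\zeta,\qquad\zeta_k=\zeta G^{(k-m)/2}.\tag{4.5}$$
Since $Q_l=2^{l^2/2+O(l)}$, we have $M=2^{4j^2+O(j)}$.

Split vectors according to the blocks of $A$, writing $g_k=(u_k,h_k)$ and $p_k=(v_k,w_k)$. Let $P_k$ be the residual polynomial with $g_k^\circ=P_k(A_0)g_1^\circ$. The run is defined by
$$u_1=g_1^\circ,\qquad h_1=\frac{M^{-1/2}}{P_m(M)},\qquad\delta_1=\delta=\frac\zeta\chi(-G)^{-(m-3)/2},\qquad\delta_k=0\ \ (k\ge2),\tag{4.6}$$
where $\chi$ is given in Table 4.1 below. Note that $|\delta|\le2^{-m/2}$ and $\delta=O(\zeta_1)$.

Because $g_1=-d_1$ and the later steps are exact, DHS also has the form (1.2). We write $\beta_2$ for its total coefficient of $d_1$. For all four methods, Lemma 2.2 applies when $k\ge4$.

In Sections 4.2–4.4, limits and the symbols $O$, $o$ and $\sim$ refer to $j\to\infty$. They are uniform in $s$, $m$, $(X,Y)$ and the iteration index.

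### 4.2 Amplification of the error

Put $\Delta_1=0$ and $\Delta_k=\|u_k-g_k^\circ\|/\gamma_k^\circ+|\alpha_{k-1}-\alpha_{k-1}^\circ|$ for $k\ge2$.

**Lemma 4.1** For $2\le k\le m$ we have $\Delta_k=O(\zeta_k)$ and $c_k=O(\zeta_k)$. Moreover,
$$Mh_k^2\le\zeta_k\quad(k<m),\qquad h_m\sim M^{-1/2},\qquad I_{m+1}\sim\zeta.$$

**Proof** Let $2\le K\le m$, and assume that $\Delta_k\le\zeta_k^{2/3}$ for $k<K$. We show that $\Delta_K=O(\zeta_K)$, with a constant independent of $K$. For large $j$ this closes the induction.

*(a) The last coordinate.* By (4.3),
$$\frac{h_{k+1}}{h_k}=1-\alpha_kM+\frac{\alpha_k\beta_k}{\alpha_{k-1}}\Big(1-\frac{h_{k-1}}{h_k}\Big).$$
The numbers $h_1P_k(M)$ obey the same recursion with the coefficients of linear CG. As long as $\Delta_i=O(\zeta_i^{2/3})$ for $i\le k+1$, induction shows that both ratios have modulus at least $M/20$ and agree up to a factor $1+O(\zeta_k^{2/3})$. These errors sum geometrically. In this range of indices, therefore,
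$$h_k\sim h_1P_k(M),\qquad|h_k|\le2M^{-1/2}(20/M)^{m-k}.$$
In particular $Mh_k^2\le\zeta_k$ for $k<m$, and $h_m^2\le\zeta_m$.

*(b) A rough bound for one more step.* For $k\ge4$,
$$\frac{N_k}{\alpha_k}=g_k^TAg_k+\frac{\beta_k^2N_{k-1}-2\beta_kg_k^Ty_{k-1}}{\alpha_{k-1}}.$$
We have $\gamma_k^\circ\ge1$ for $k\le m$, and $\alpha_k^\circ$ and $r_k^\circ$ are bounded above and away from zero. This identity, (4.3) and (a) give
$$\Delta_{k+1}=O(\Delta_k+\Delta_{k-1}+\zeta_k).$$
In the first three steps, the formulas of the methods differ from those of linear CG by relative terms of size $O(|\delta|+Mh_k^2)$. Thus $\Delta_k=O(\zeta_k)$ for $k\le4$. We may now assume $K\ge5$, and we know that $\Delta_K=O(\zeta_K^{2/3})$.

*(c) The initial value of $I_k$.* As $I_k$ is invariant under scaling of $g_1$, take $N_1=1$ in this part and write $r=r_2$. We have $g_2^Td_1=\delta$ and $c_2=-\delta/r$. For large $j$ the maximum in (2.2) equals its first argument. This gives the values of $\beta_2$ in Table 4.1. Exactness of steps 2 and 3 gives
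$$d_2^Ty_1=(1+\delta)\beta_2-r^2-\delta,\qquad g_3^Tg_2=\beta_2\Big(\delta+\frac{\alpha_2}{\alpha_1}d_2^Ty_1\Big),\qquad I_4=\frac{\beta_3\,d_3^Ty_2}{\alpha_2N_3}.$$
For MHS, MLS and DHS, $d_3^Ty_2=(1-r_3)g_3^Tg_2$. For WYL one must subtract $\delta\beta_2\beta_3$ from this expression.

In the limit we have $r\to4$, $r_3\to1/4$, $N_3\to1$, $\alpha_1\to1$ and $\alpha_2,\beta_3\to1/16$. The remaining columns of the table follow. Also $c_k=O(\delta)$ and $\beta_k=r_k^2(1+O(\delta))$ for $k=2,3$.

**Table 4.1:** Effect of the first line search error

| Method | $\beta_2$ | $\lim d_2^Ty_1/\delta$ | $\lim g_3^Tg_2/\delta$ | $\chi=\lim I_4/\delta$ |
|---|---|---|---|---|
| WYL | $r^2+\delta r$ | $19$ | $35$ | $101/4$ |
| MLS | $r^2+\delta r$ | $19$ | $35$ | $105/4$ |
| MHS | $(r^2+\delta r)/(1+\delta)$ | $3$ | $19$ | $57/4$ |
| DHS | $r^2/(1+\delta)$ | $-1$ | $15$ | $45/4$ |

*(d) Growth of $I_k$.* For $4\le k\le K$, the rough bounds give $(1-c_k)(1-r_k)=(1-r_k^\circ)(1+O(\zeta_k^{2/3}))$. By (2.7),
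$$I_{k+1}\sim\chi\delta\prod_{i=4}^k(1-r_i^\circ).$$
Hence $c_k=\alpha_{k-1}I_k/r_k=O(\zeta_k)$. If $K=m$, then $I_{m+1}\sim\zeta$ by (4.6).

*(e) The refined bound.* We use a perturbed three-term recurrence, as in the stability analyses of the Lanczos method [7, 11]. Since $A_0$ is tridiagonal, we can write $u_k=\gamma_k\phi_k$, where
$$\phi_k=e_k+z_k,\qquad z_k\in\operatorname{span}\{e_1,\dots,e_{k-1}\},\qquad\gamma_{k+1}=4\alpha_k\gamma_k.$$
The rough bounds give $\|z_k\|^2=O(\zeta_k)$ for $k\le K$. For $2\le k<K$, (4.3) becomes
$$A_0\phi_k=-4\phi_{k+1}+a_k\phi_k-4b_k\phi_{k-1},\qquad b_k=\beta_k\gamma_{k-1}^2/\gamma_k^2.\tag{4.7}$$
From $N_k=\gamma_k^2(1+\|z_k\|^2)+h_k^2$ and (d) we get $b_k=1+O(\zeta_k)$. From
$$g_k^Tg_{k-1}=\gamma_k\gamma_{k-1}(e_{k-1}^Tz_k+z_k^Tz_{k-1})+h_kh_{k-1}$$
we get $e_{k-1}^Tz_k=O(\zeta_k)$ for $k\le K$. The $k$th coordinate of (4.7) now gives $a_k=a_k^\circ+O(\zeta_k)$, where $a_k^\circ=(A_0)_{kk}$. Consequently
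$$z_{k+1}=\tfrac14(a_k^\circ z_k-A_0z_k)-z_{k-1}+O(\zeta_k),\qquad z_1=0,\quad z_2=O(\zeta_2).$$

On an eigenspace of $A_0$ with eigenvalue $\mu$, two steps of the homogeneous recursion are described by a bounded $2\times2$ matrix. Its determinant is one and its trace is $(2-\mu)(32-\mu)/16-2+O(1/s)$. By (4.2), the trace lies within $O(1/s)$ of $[-2,2]$. Thus $l$ steps have norm $O((5/4)^l)$. Since $\sqrt G>5/4$,
$$\|z_K\|\le C\sum_{k<K}(5/4)^{K-k}\zeta_k=O(\zeta_K).$$

Finally, put $\xi_k=\alpha_k^\circ/\alpha_k-1$. The relation $1/\alpha_k=a_k-16b_k\alpha_{k-1}$ gives
$$\xi_k=\frac{\theta^2\xi_{k-1}}{1+\xi_{k-1}}+O(\zeta_k)=\theta^2\xi_{k-1}+O(\zeta_k).$$
So $\xi_k=O(\zeta_k)$ for $k<K$, and $\gamma_K/\gamma_K^\circ=\prod_{k<K}(1+\xi_k)^{-1}=1+O(\zeta_K)$. Hence $\Delta_K=O(\zeta_K)$. The other claims follow from (a) and (d) with $K=m$. ∎

### 4.3 Transition to short steps

Write $\|v\|_0=(v^TA_0v)^{1/2}$. We follow the run through the quantities
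$$H_k=\frac{|h_k|}{\|u_k\|},\quad\tau_k=-u_k^Tv_k,\quad\Lambda_k=\max\Big\{6,\frac{\|u_k\|\|v_k\|_0}{\tau_k}\Big\},\quad\eta_k=\frac{\Lambda_k^2H_k^2\tau_k}{M(1-\tau_k)^2}.$$

For $H_k\ge1$, the vector $g_k/\|g_k\|$ is at distance $H_k^{-1}(1+O(H_k^{-2}))$ from $(0,\operatorname{sign}h_k)$. Hence, when $H_k,H_{k+1}\ge1$,
$$1-c_{k+1}=\begin{cases}2+O(H_k^{-2}+H_{k+1}^{-2}),&h_kh_{k+1}<0,\\[1mm]\dfrac{1+O(H_k^{-2}+H_k/H_{k+1})}{2H_k^2},&h_kh_{k+1}>0,\ H_{k+1}\ge H_k.\end{cases}\tag{4.8}$$
Also, (2.6) and $g_{k+1}^Tp_k=0$ give
$$\tau_{k+1}=\frac1{1+H_{k+1}^2}+(1-c_{k+1})h_{k+1}w_k.\tag{4.9}$$

**Lemma 4.2** We have
$$\tau_{m+4}\sim16^X2^{-2j},\qquad H_{m+4}\sim4^YH_*Q_{2j},\qquad\Lambda_{m+4}=O(2^j),\qquad\eta_{m+4}=O(2^{-j}).$$

**Proof** Let $\approx$ denote a difference of size $o(1)$, measured in $\|\cdot\|$ for the $u_k$ and in $\|\cdot\|_0$ for the $v_k$. For $m-1\le k\le m+1$ we have $\|p_k^\circ\|_0\to1$ and $A_0p_k^\circ=g_{k+1}^\circ-g_k^\circ+o(1)$. Note also that $\zeta^l\sqrt M\to\infty$ for each fixed $l$.

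By Lemma 4.1, $t_{m-1}\to1$ and $Mw_{m-1}=(h_m-h_{m-1})/t_{m-1}=O(M^{-1/2})$. So $\|v_{m-1}\|_0\to1$. The coordinates $m-1$ and $m$ of $v_{m-1}$ are $-\gamma_{m-1}/N_{m-1}$ and $0$, which gives $v_{m-1}^TA_0p_{m-1}^\circ\to1$. Therefore $v_{m-1}\approx p_{m-1}^\circ$. We now apply (2.6) and (2.7) four times.

*Step $m$.* Here $u_m\approx e_m$, $v_m\approx p_m^\circ$ and $w_m\sim-M^{-1/2}$. Thus $t_m\to1/2$, $u_{m+1}=O(1)$ and $h_{m+1}\sim-\sqrt M/2$. It follows that $c_{m+1}\to0$ and $I_{m+2}\sim-\zeta\sqrt M/2$.

*Step $m+1$.* Here $v_{m+1}\approx p_m^\circ$ and $w_{m+1}\sim M^{-1/2}$. Thus $t_{m+1}\to1/2$ and $u_{m+2}\approx e_m+A_0p_m^\circ\approx4e_{m+1}$. The relation $h_{m+2}h_{m+1}=t_{m+1}I_{m+2}+O(1)$ gives $h_{m+2}\sim\zeta/2$. Hence $c_{m+2}\to0$, $r_{m+2}\to0$ and $I_{m+3}\sim-\zeta\sqrt M/2$.

*Step $m+2$.* Here $v_{m+2}\approx p_{m+1}^\circ$ and $w_{m+2}\sim-\zeta/32$. Thus $t_{m+2}\sim1/(Mw_{m+2}^2)\to0$, $u_{m+3}\approx4e_{m+1}$ and $h_{m+3}\sim-32/\zeta$. Hence $c_{m+3}\to0$, $r_{m+3}\sim H_{m+3}\sim8/\zeta$ and $I_{m+4}\sim4\sqrt M$.

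*Step $m+3$.* Here $v_{m+3}\approx p_{m+1}^\circ$. The first equality in (2.7) gives
$$Mw_{m+3}w_{m+2}+O(1)\sim\zeta^2\sqrt M/256,$$
so $w_{m+3}\sim-\zeta/(8\sqrt M)$. Thus $t_{m+3}\to1$, $u_{m+4}\approx e_{m+2}$ and $h_{m+4}\sim-\zeta\sqrt M/8$.

The numbers $h_{m+3}$ and $h_{m+4}$ have the same sign. By (4.8) and (4.9),
$$1-c_{m+4}\sim\zeta^2/128,\qquad\tau_{m+4}\sim2^{-13}\zeta^4.$$
By (2.6), $\|v_{m+4}\|_0=O(\zeta^2)$. Hence $\Lambda_{m+4}=O(\zeta^{-2})$ and $\eta_{m+4}=O(\zeta^2)$. Substituting (4.5) completes the proof. ∎

**Lemma 4.3** Suppose that $k\ge4$, $u_k\ne0$, $\tau_k>0$, $\tau_k\ne1$ and $\eta_k\le1/3$. Then
$$\|u_{k+1}-u_k\|\le\eta_k\|u_k\|,\qquad\alpha_k\le\frac1{M(1-\tau_k)^2}.$$
Moreover, there is $\tilde\tau_k\in[(1-\eta_k)\tau_k,\tau_k]$ such that
$$h_{k+1}=\frac{\tilde\tau_k}{\tau_k-1}h_k,\qquad\tau_{k+1}=\frac1{1+H_{k+1}^2}+(1-c_{k+1})\tilde\tau_k.\tag{4.10}$$
With $\omega_{k+1}=[(1+H_{k+1}^2)\tau_{k+1}]^{-1}\in(0,1]$, we also have
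$$\Lambda_{k+1}\le6\omega_{k+1}+(1-\omega_{k+1})(1+3\eta_k)\Lambda_k.\tag{4.11}$$

**Proof** From $g_k^Tp_k=-1$ we get $h_kw_k=\tau_k-1$. Hence
$$t_k\le\frac1{Mw_k^2}=\frac{h_k^2}{M(1-\tau_k)^2}.$$
This bounds $\alpha_k$. It also gives $t_k\|v_k\|_0^2\le\eta_k\tau_k$ and $\|u_{k+1}-u_k\|\le6t_k\|v_k\|_0\le\eta_k\|u_k\|$. Put
$$\tilde\tau_k=h_{k+1}w_k=\tau_k-1+t_kMw_k^2=\tau_k-t_k\|v_k\|_0^2.$$
Then (4.10) follows from (4.9). Finally, (2.6) gives
$$\|u_{k+1}\|\|v_{k+1}\|_0\le6\omega_{k+1}\tau_{k+1}+(1-c_{k+1})(1+\eta_k)\Lambda_k\tau_k.$$
Since $(1-c_{k+1})\tilde\tau_k=(1-\omega_{k+1})\tau_{k+1}$, this proves (4.11). ∎

### 4.4 A cycle that never ends

While $\tau_k$ is small, $h_k$ changes sign at each step and $\tau_k$ nearly doubles.

**Lemma 4.4** Let $\ell\in\{j,2j\}$. Suppose that
$$|2^\ell\tau_k-1|\le3j^{-2},\qquad H_k=bH_*Q_\ell\ \text{ with }b\in[1/3,3],\qquad\eta_k=O(2^{-j}).$$
Then, for $0\le i\le\ell$,
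$$\tau_{k+i}=2^i\tau_k(1+O(j2^{-j})),\qquad H_{k+i}=bH_*Q_{\ell-i}(1+O(1/j)),\qquad\Lambda_{k+i}\le2\Lambda_k.$$
Moreover, $\eta_{k+i}=O(\eta_k)$ for $i<\ell$.

**Proof** Assume inductively that the following weaker bounds hold up to some $i<\ell$:
$$|2^{\ell-i}\tau_{k+i}-1|\le4j^{-2},\qquad\frac12\le\frac{H_{k+i}}{bH_*Q_{\ell-i}}\le2,\qquad\Lambda_{k+i}\le2\Lambda_k.$$
Put $l=\ell-i\ge1$. Since $\tau_{k+i}\le3/5$ and $2^{-l}Q_l^2$ increases with $l\ge1$, we have $\eta_{k+i}=O(\eta_k)$. By Lemma 4.3, the last coordinate changes sign and
$$H_{k+i+1}=\frac{H_{k+i}}{2^l-1}(1+O(j^{-2})).$$
Now (4.8) gives $1-c_{k+i+1}=2+O(2^{-j})$. Since $Q_{l-1}^2\ge2^{l-2}$, we also have $H_{k+i+1}^{-2}=O(2^{-j}\tau_{k+i})$. By (4.10) and (4.11),
$$\tau_{k+i+1}=2\tau_{k+i}(1+O(2^{-j})),\qquad\Lambda_{k+i+1}\le\Lambda_{k+i}(1+O(2^{-j})).$$
Multiplying at most $2j$ such relations proves the stated bounds at $i+1$. For large $j$ they imply the weaker ones. ∎

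If the doubling ends slightly above $\tau=1$, the next step keeps the sign of $h_k$ and makes $\tau$ small again. To describe this, put
$$\Phi(k)=\Big(2Q_j(\tau_k-1)-2,\ \ j^2(H_k/H_*-1)\Big),\qquad q=1-2^{-2j^2}.$$

**Lemma 4.5** Suppose that $\Phi(k)=(U,V)\in\mathcal B$ and $\Lambda_k\le4^j$. Put $k'=k+j+1$. Then
$$\tau_{k'}=1-2Vj^{-2}+O(j^{-4}),\qquad H_{k'}\sim\frac{H_*}{1+U/2},\qquad\Lambda_{k'}\le4^j.\tag{4.12}$$
For $k\le i<k'$ we have $\alpha_i\le1$, $\eta_i\le1/3$, $2^{-j-1}\le\tau_i\le2$, $H_i\le2^{j^2}$, and
$$(1-c_{i+1})(1+\eta_i)^2\le q\,\tau_{i+1}/\tau_i.\tag{4.13}$$

**Proof** Since $\tau_k-1=(1+U/2)/Q_j$, we have $\eta_k\le2^{-3j^2+O(j)}$. By Lemma 4.3, $h_{k+1}$ has the sign of $h_k$, $\Lambda_{k+1}\le2\cdot4^j$, and
$$H_{k+1}\sim\frac{H_*Q_j}{1+U/2}.$$
By (4.8) and (4.10),
$$\tau_{k+1}=\frac{1+O(2^{-j})}{2H_k^2}=2^{-j}\big(1-2Vj^{-2}+O(j^{-4})\big).$$
Thus $\eta_{k+1}\le2^{-3j^2+O(j)}$, and Lemma 4.4 applies at $k+1$ with $\ell=j$. It gives the claims about $\tau$, $H$ and $\eta$. Lemma 4.3 then gives $\alpha_i\le1$.

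Throughout the cycle $H_{i+1}\le2^{j^2/2+O(j)}$, and so
$$\omega_{i+1}\ge2^{-j^2-O(j)},\qquad\eta_i\le2^{-3j^2+O(j)}.$$
Hence (4.11) gives $\Lambda_{i+1}\le6\omega_{i+1}+(1-\omega_{i+1}/2)\Lambda_i$, which preserves the bound $4^j$. The same two estimates prove (4.13), because
$$1-c_{i+1}\le\frac{1-\omega_{i+1}}{1-\eta_i}\cdot\frac{\tau_{i+1}}{\tau_i}.\qquad∎$$

Put $k_0=m+4+2j$ and $k_i=k_0+i(j+1)$.

**Lemma 4.6** For large $j$ there is $(X,Y)\in\mathcal B$ such that the hypotheses of Lemma 4.5 hold at every $k_i$.

**Proof** We use the method of covering relations [12], and give the argument in full. Define maps of $(X,Y)$ by
$$\Phi_0=(X,Y),\qquad\Phi_1=\Big(j^2(2^{2j}\tau_{m+4}-1),\ \log_2\frac{H_{m+4}}{H_*Q_{2j}}\Big),\qquad\Phi_{i+2}=\Phi(k_i).$$
Let $\mathcal K_i$ be the set on which $\Phi_0,\dots,\Phi_{i-1}\in\mathcal B$. Let $\mathcal U_i$ be the set on which they all lie in the interior of $\mathcal B$.

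Lemma 4.2, Lemma 4.4 with $\ell=2j$, and Lemma 4.5 show inductively that $\Phi_i$ is defined and continuous on $\mathcal K_i$. They also give $\Lambda_{k_i}\le4^j$ on $\mathcal K_{i+2}$. Thus $\mathcal K_i$ is compact and $\mathcal U_i$ is open.

Let $J_1=J_2$ be the identity, and let $J_i(U,V)=(-V,-U)$ for $i\ge3$. The same three lemmas give the following property on $\mathcal K_i$, for $i=1$, $i=2$ and $i\ge3$ respectively:

(∗) If a coordinate of $\Phi_{i-1}$ equals $\pm1$, then the same coordinate of $J_i\Phi_i$ has that sign and has modulus greater than one.

At a point of $\partial\mathcal U_i$, some $\Phi_l$ with $l<i$ lies on $\partial\mathcal B$. Since $\partial\mathcal U_i\subset\mathcal K_i$, property (∗) forces $l=i-1$. By (∗) again, the linear homotopy between $\Phi_{i-1}$ and $J_i\Phi_i$ has no zero on $\partial\mathcal U_i$. Therefore the Brouwer degrees satisfy
$$|\deg(\Phi_i,\mathcal U_i,0)|=|\deg(\Phi_{i-1},\mathcal U_i,0)|.$$
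For $i=1$ the right side is one. For $i\ge2$ it equals $|\deg(\Phi_{i-1},\mathcal U_{i-1},0)|$ by excision, since every zero of $\Phi_{i-1}$ in $\mathcal U_{i-1}$ belongs to $\mathcal U_i$.

All these degrees are therefore nonzero. The nested compact sets $\mathcal K_i$ are nonempty and have a common point. ∎

### 4.5 Proof of the lower bounds

**Proof of Theorem 4.1** Fix $j$ large enough for the preceding lemmas. Constants may now depend on $j$. Let $M_*$ be the largest value of $M$ on $\mathcal B$, and take $s=\sqrt{\kappa/M_*}$. Let $m$ be the least odd integer with $m\ge2\log_2(1/\sigma)$, and choose $(X,Y)$ by Lemma 4.6.

Then $|\delta|\le\sigma$, the condition number is at most $Ms^2\le\kappa$, and the dimension is as claimed. By increasing $\kappa_0$ we may take $s$ as large as needed.

*(a) The directions.* Write $d_k=-\sum_{l\le k}B_{l,k}g_l$, where $B_{l,k}=\beta_{l+1}\cdots\beta_k$. Recall that $\beta_i=(1-c_i)r_i^2$, up to a factor $1+O(\delta)$ when $i=2,3$.

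By Lemma 4.1, every product of consecutive factors $1-c_i$ with $i\le k_0$ is bounded. By Lemmas 4.1–4.4, $\|g_i\|$ is comparable to $\theta^{i-m}$ for $i\le k_0$. Hence
$$B_{l,k}\|g_l\|\le C\theta^{k-l}\|g_k\|\qquad(l\le k\le k_0).$$
For $k_0\le l\le k$, Lemmas 4.3 and 4.5 give $\|g_k\|/\|g_l\|\le C\prod_{i=l}^{k-1}(1+\eta_i)$. Multiplying the inequalities (4.13) yields
$$B_{l,k}\le Cq^{k-l},\qquad B_{l,k}\|g_l\|\le Cq^{k-l}\|g_k\|\qquad(k_0\le l\le k).\tag{4.14}$$
It follows that $\|d_k\|\le C\min\{m,s\}\|g_k\|$ for all $k$. In particular $\|d_{k_0}\|\le Cs$.

We also have $\|y_k\|\le C\|g_k\|$ and $d_k^Ty_k\ge N_k/C$. Thus $d_k^Ty_k\ge\|d_k\|\|y_k\|/(Cm)$. Together with the Kantorovich inequality, this shows that DHS never restarts under either hypothesis on $\varepsilon_1$.

*(b) The error left at time $k_0$.* By Lemma 4.1, $F_k-F_{k+1}=t_k^\circ(1+O(\zeta_k))$ for $k<m$. Since $\sum_{k<m}t_k^\circ\zeta_k=O(1)$, (4.4) gives
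$$F_{k_0}\le F_m\le F_m^\circ+O(1)\le s,\qquad F_1\le s\theta^{-2m}.$$
The coordinates $k_0\le i\le k_0+s$ of $x_{k_0}$ still have their initial values, namely
$$\frac{\theta^{i+1-m}}{(1-\theta^2)D_i}\ge\frac sC.$$
Thus $\|x_{k_0}\|^2\ge2s^3/C_1$ for a constant $C_1$. Let $\Pi$ be the spectral projector of $A$ onto the eigenvalues at most $C_1/s^2$, and put $L_k=\|\Pi x_k\|$. Then
$$\|x_{k_0}-\Pi x_{k_0}\|^2\le s^2F_{k_0}/C_1\le s^3/C_1,$$
so $L_{k_0}^2\ge s^3/C_1$.

*(c) Slow decay.* For $k\ge k_0$, (4.14) and $\alpha_k\le1$ give
$$|L_{k+1}-L_k|\le Csq^{k-k_0}+Cs^{-2}\sum_{k_0<l\le k}q^{k-l}L_l.$$
Suppose inductively that $L_{l+1}\ge\sqrt q\,L_l$ for $k_0\le l<k$. Using $s\le Cs^{-1/2}L_{k_0}$, we obtain
$$\Big|\frac{L_{k+1}}{L_k}-1\Big|\le C\big(s^{-1/2}q^{(k-k_0)/2}+s^{-2}\big).$$
For large $s$ the right side is at most $1-\sqrt q$, which closes the induction. Multiplying these estimates gives $L_k\ge\frac12L_{k_0}e^{-Ck/s^2}$. Therefore
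$$F_k\ge s^{-2}L_k^2\ge C^{-1}se^{-Ck/s^2}\ge C^{-1}\theta^{2m}e^{-Ck/s^2}F_1.$$
The same bound holds for $k<k_0$, since then $F_k\ge F_{k_0}\ge s/C_1$. Finally, $\theta^{2m}\ge e^{-4m/s}\ge\sigma^{C/\sqrt\kappa}$, which proves (4.1). ∎

**Proof of Theorem 2.1** The upper bound was proved in Section 3. For $k\ge\log(1/\sigma)$, the lower bound is (4.1). For smaller $k$, use exact searches for $A_0$ with $s=\sqrt\kappa/6$ and an odd order $n>k+1$. Its condition number is at most $\kappa$, and (4.4) gives
$$F_{k+1}/F_1=\theta^{2k}\ge e^{-Ck/\sqrt\kappa}.\qquad∎$$

The same slowdown occurs with exact searches if the objective differs from a quadratic by an exponentially small amount.

**Corollary 4.1** For every sufficiently large $\kappa$ there are a positive definite matrix $A$ with condition number at most $\kappa$, a $C^\infty$ function $\tilde f$ with minimum value zero, and a point $x_1$ with the following properties. At every $x$,
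$$(1-e^{-\sqrt\kappa/C})A\preceq\nabla^2\tilde f(x)\preceq(1+e^{-\sqrt\kappa/C})A.$$
With exact line searches, and with $\varepsilon_1<2\sqrt\kappa/(\kappa+1)$ for DHS, all four methods satisfy
$$\tilde f(x_{k+1})\ge C^{-1}e^{-Ck/\kappa}\tilde f(x_1)\qquad\text{for all }k\ge0.$$

**Proof** Let $m$ be the least odd integer exceeding $s$. Modify the run (4.6) by taking the first step exact and setting $\beta_2=r_2^2/(1+\delta)$. In part (c) of Lemma 4.1 we now obtain
$$d_2^Ty_1\sim-16\delta,\qquad g_3^Tg_2\sim-16\delta,\qquad I_4\sim-12\delta.$$
The estimates $c_k=O(\delta)$ and $\beta_k=r_k^2(1+O(\delta))$ for $k=2,3$ still hold. Thus the whole construction applies with $\chi=-12$. It gives the required lower bound for the modified run, since $\theta^{2m}\ge1/C$.

Let $\psi$ be a fixed smooth radial function that equals one near zero and vanishes outside the ball of radius $1/4$. Put
$$\tilde f(x)=\tfrac12x^TAx+\delta\,\psi(x-x_1)\,g_1^T(x-x_1),\qquad g_1=Ax_1.$$
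The Hessian bound follows from $|\delta|\le2^{-s/2}$, $1\le\|g_1\|\le C$ and $\lambda_{\min}(A)\ge s^{-2}$.

On the support of the perturbation, the quadratic $f$ is at least $f(x_1)-\|g_1\|/4$. This exceeds $f(x_2)=f(x_1)-\alpha_1N_1/2$. So the origin and all $x_k$ with $k\ge2$ lie outside that support, and by convexity every step of the modified run is exact for $\tilde f$.

Finally, $\nabla\tilde f(x_1)=(1+\delta)g_1$. The first DHS test sees a cosine close to $1/\sqrt{17}$ and causes no restart. All four methods therefore produce $d_2=-g_2-r_2^2g_1/(1+\delta)$ and follow the modified run. ∎

**Remark 4.1** For any fixed $\sigma\le1/5$ and any sufficiently small fixed $\varepsilon_1$, Theorem 4.1 shows that the order $\kappa\log(1/\varepsilon)$ implied by [3] cannot be improved, even on quadratics. These are worst-case statements. The constants in the construction are very large and the run in Lemma 4.6 is specially selected, so the results do not describe typical numerical performance.

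## References

[1] Wei Z X, Yao S W, Liu L Y. The convergence properties of some new conjugate gradient methods[J]. Appl. Math. Comput., 2006, 183(2): 1341–1350.

[2] Yao S W, Wei Z X, Huang H. A note about WYL's conjugate gradient method and its applications[J]. Appl. Math. Comput., 2007, 191(2): 381–388.

[3] Dong X L, He Y B, Kong X Y, Li W J. A new conjugate gradient method with strongly global convergence and sufficient descent condition[J]. J. Math., 2017, 37(2): 231–238.

[4] Crowder H, Wolfe P. Linear convergence of the conjugate gradient method[J]. IBM J. Res. Develop., 1972, 16(4): 431–433.

[5] Powell M J D. Some convergence properties of the conjugate gradient method[J]. Math. Program., 1976, 11: 42–49.

[6] Greenbaum A. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences[J]. Linear Algebra Appl., 1989, 113: 7–63.

[7] Musco C, Musco C, Sidford A. Stability of the Lanczos method for matrix function approximation[EB/OL]. arXiv:1708.07788, 2017.

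[8] Greenbaum A, Liu H, Chen T. On the convergence rate of variants of the conjugate gradient algorithm in finite precision arithmetic[EB/OL]. arXiv:1905.05874, 2019.

[9] Das Gupta S, Freund R M, Sun X A, Taylor A. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses[EB/OL]. arXiv:2301.01530, 2023.

[10] Nesterov Y. Introductory lectures on convex optimization: a basic course[M]. Boston: Kluwer, 2004.

[11] Chen T, Trogdon T. Stability of the Lanczos algorithm on matrices with regular spectral distributions[EB/OL]. arXiv:2302.14842, 2023.

[12] Zgliczyński P, Gidea M. Covering relations for multidimensional dynamical systems[J]. J. Differential Equations, 2004, 202(1): 32–58.
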